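# Fast Distributed Coordinate Descent beyond the Best ESO Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an accelerated distributed coordinate descent method for regularized convex losses that needs no precomputed stepsizes. The $O(1/k^2)$ bound of Hydra² depends on $d_0^\top \mathbf D d_0$, where $d_0$ is the unknown initial error and $\mathbf D$ is a diagonal matrix fixed in advance. Our method attains this bound for all admissible $\mathbf D$ simultaneously, with constants arbitrarily close to the original ones and a polylogarithmic overhead per iteration. A longer inner loop, which evaluates no further partial derivatives, replaces $\mathbf D$ by the exact expected curvature along $d_0$. With $b$ coordinates updated per iteration, the number of iterations can fall by a factor of order $\sqrt b$, even against the best $\mathbf D$ in hindsight.

**Keywords:** coordinate descent, distributed optimization, acceleration, adaptive stepsizes.

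## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} L(x):=f(x)+R(x),\qquad R(x)=\sum_{i=1}^d R_i(x^i),\tag{1}$$
where each $R_i$ is proper, closed and convex. The loss $f$ is convex and differentiable, but need not be strongly convex. We are given an $n\times d$ matrix $\mathbf A$, with nonzero columns $a_1,\dots,a_d$, such that $\mathbf M:=\mathbf A^\top\mathbf A$ satisfies
$$f(x+h)\le f(x)+f'(x)^\top h+\tfrac12h^\top \mathbf M h\qquad\text{for all }x,h.\tag{2}$$

When the columns are spread over a cluster, (1) can be solved by Hydra [2] or by its accelerated version Hydra², due to Fercoq, Qu, Richtárik and Takáč [1]. Both methods need a diagonal matrix $\mathbf D$ satisfying an expected separable overapproximation (ESO). Formulas for such matrices are the main contribution of [1], and more were found later [4, 5].

Better formulas cannot remove two losses. First, the best $\mathbf D$ depends on the unknown solution. Second, even the best $\mathbf D$ must bound the curvature in every direction, including directions unrelated to the solution.

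We propose a method (Algorithm 1) that addresses both losses. It removes the first at a polylogarithmic cost. It removes the second from the number of partial derivatives evaluated, at the cost of further products with the sampled columns. Most of the paper concerns the routine that adjusts the stepsizes during the run.

## 2. The Algorithm

As in [1], there are $c$ nodes, and each owns $s=d/c$ coordinates and the corresponding columns. In the *distributed sampling* $\hat S$, the nodes independently pick uniformly random subsets of $\tau$ of their coordinates. Put
$$p:=\tau/s,\qquad b:=c\tau,$$
and let $q$ be the smallest odd integer with $q\ge\max\{3,\log_2b\}$. We write $h^S$ for $h$ with the entries outside $S$ set to zero, and $\mathbb R^S$ for the space of such vectors. Further, $\langle h,h'\rangle_{\mathbf M}:=h^\top\mathbf Mh'$ and $\|h\|_{\mathbf M}:=\|\mathbf Ah\|$.

The starting point $x_0$ lies in $\operatorname{dom}R$. Up to the end of Section 5 we shift and rescale the variables so that $x_0=0$ and $\|a_i\|=1$. This takes one pass over the data and changes none of the bounds. We also assume that $\tau$ divides $s$; see Remark 1.

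At the start, each node splits its coordinates uniformly at random into $1/p$ numbered groups of size $\tau$. The groups with the same number form a *batch*, so each batch has the law of $\hat S$. Every batch $S$ has its own copy of a routine $\mathrm{Step}_S$, described in Section 4. The routine receives a separable convex function on $\mathbb R^S$, returns a point of its domain, and keeps its state between calls.

The parameters are $\delta\in(0,1]$ and an integer $T\ge1$. Let $\bar p:=p/(1+\delta)$. Set $\beta_{T+1}=1$, and for $t=T,\dots,1$ let $\beta_t\ge1+\delta$ solve
$$\beta_t(\beta_t-1)-\beta_{t+1}(\beta_{t+1}-1)=\delta\beta_t.\tag{3}$$
The left side equals $(\beta_t-\beta_{t+1})(\beta_t+\beta_{t+1}-1)$. Hence $\beta_t-\beta_{t+1}\ge\delta/2$, and $B:=\sum_{t=1}^T\beta_t\ge\delta T^2/4$.

**Algorithm 1.** Set $z_0=x_0$ and $\theta_0=\bar p$. For $k\ge0$:

1. Let $y_k=(1-\theta_k)x_k+\theta_kz_k$.
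2. Pick a batch $S=S_k$ uniformly and independently of the past, and form
$$\ell_k^S(\zeta):=\frac{\bar p}{\theta_k}\sum_{i\in S}\big(f_i'(y_k)\zeta^i+R_i(\zeta^i)\big).$$
3. Let $\zeta_0=z_k^S$, and let $o_0$ be the latest output of $\mathrm{Step}_S$ (zero if there is none). For $t=1,\dots,T$ compute
$$\begin{aligned}
\tilde\zeta_t&=\zeta_{t-1}+(o_{t-1}-\zeta_{t-1})/\beta_t,\\
o_t&=\mathrm{Step}_S\big(\beta_t\,[\,\ell_k^S+\langle\tilde\zeta_t-\zeta_0,\cdot\,\rangle_{\mathbf M}]\big),\\
\zeta_t&=\zeta_{t-1}+(o_t-\zeta_{t-1})/\beta_t.
\end{aligned}$$
4. Set $z_{k+1}=z_k-\zeta_0+\frac1B\sum_{t=1}^T\beta_t\zeta_t$ and $x_{k+1}=y_k+\frac{\theta_k}{\bar p}(z_{k+1}-z_k)$.
5. Set $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

The outer loop is that of APPROX [3] and Hydra², and each node evaluates $\tau$ partial derivatives per iteration. Step 3 is a form of the accelerated gradient sliding of Lan and Ouyang [6].

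Full-vector operations are avoided as in [1, 3]. With $u_0=0$ and $u_{k+1}=u_k-(\theta_k^{-2}-(\bar p\theta_k)^{-1})(z_{k+1}-z_k)$, we have $y_k=\theta_k^2u_k+z_k$ and $x_{k+1}=\theta_k^2u_{k+1}+z_{k+1}$.

## 3. Convergence Rate

Define the symmetric matrix $\mathbf Q$ by
$$h^\top\mathbf Qh=p^{-1}\,\mathbb E\|h^{\hat S}\|_{\mathbf M}^2.$$
Call a diagonal matrix $\mathbf D$ *admissible* if $\mathbf D\succeq\mathbf Q$. This holds exactly when every $f$ obeying (2) satisfies the ESO inequality
$$\mathbb E f(x+h^{\hat S})\le f(x)+p\big(f'(x)^\top h+\tfrac12h^\top\mathbf Dh\big)\qquad\text{for all }x,h.$$

Let $D^{\mathbf M}$ be the diagonal part of $\mathbf M$, and $B^{\mathbf M}$ its block diagonal part with one block per node. By [2] (see also [1, Section 4]),
$$\mathbf Q=(1-\alpha)D^{\mathbf M}+p\mathbf M-(p-\alpha)B^{\mathbf M},\qquad \alpha=\tfrac{\tau-1}{\max\{1,s-1\}}\in[0,p].$$
This identity and Jensen's inequality give
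$$\mathbf Q_{ii}=\mathbf M_{ii},\qquad p\mathbf M\preceq\mathbf Q\preceq D^{\mathbf M}+p\mathbf M.\tag{4}$$

Fix any minimizer $x_*$ of (1), and put $d_0:=x_0-x_*$ and $L_0:=L(x_0)-L(x_*)$. The known guarantee is the following.

**Theorem 1** ([1, 3]). *Run Hydra² with an admissible $\mathbf D$. Let $C_1=(1-p)L_0$, $C_2=\frac12d_0^\top\mathbf Dd_0$, $0<\rho<1$ and $0<\epsilon<L_0$. If $k\geq 1$ and $k\ge\frac2p\big(\sqrt{(C_1+C_2)/(\rho\epsilon)}-1\big)+1$, then $L(x_k)-L(x_*)\le\epsilon$ with probability at least $1-\rho$.*

No admissible choice can make $2C_2$ smaller than
$$\mathcal D(d_0):=\inf\{d_0^\top\mathbf Dd_0:\ \mathbf D\text{ admissible}\},$$
and clearly $d_0^\top\mathbf Qd_0\le\mathcal D(d_0)$.

The routine $\mathrm{Step}_S$ uses auxiliary numbers called scores. They can be computed exactly or, more cheaply, by a random sketch with total failure probability $\rho'\in(0,1)$. Our main result is proved in Section 5.

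**Theorem 2.** *With the absolute constant $\Gamma=1.2\cdot10^6$, let*
$$\bar C_1=(1-\bar p)L_0,\qquad \bar C_2=\frac1{1+\delta}\Big(\frac12d_0^\top\mathbf Qd_0+\frac{\Gamma q^3}{\delta T^2}\,\mathcal D(d_0)\Big).$$

*(i) With exact scores, Algorithm 1 satisfies, for all $k\ge1$,*
$$\mathbb E[L(x_k)-L(x_*)]\le\frac{4(\bar C_1+\bar C_2)}{(\bar p(k-1)+2)^2}.$$

*(ii) Let $\epsilon>0$ and $0<\rho<1$. With sketched scores, $L(x_k)-L(x_*)\le\epsilon$ with probability at least $1-\rho-\rho'$ whenever $k\ge1$ and*
$$k\ge\frac2{\bar p}\Bigg(\sqrt{\frac{\bar C_1+\bar C_2}{\rho\epsilon}}-1\Bigg)+1.$$
*Besides its partial derivatives, each iteration uses $O(Tq^3)$ communication rounds, $O(Tq^3)$ evaluations of each sampled $R_i$ and its proximal map, and $O(Tq^3\log(2bkT/\rho'))$ matrix-vector products with the sampled columns.*

Two regimes are of interest.

* **The best ESO at polylogarithmic cost.** For $T=\lceil\sqrt{2\Gamma q^3}/\delta\rceil$ we have $\bar C_2\le\frac12\mathcal D(d_0)$. So the bound of Theorem 1 holds, with $\bar p$ in place of $p$, for all admissible matrices at once.
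* **Below every ESO.** As $T$ grows, only $d_0^\top\mathbf Qd_0$ remains. For $\delta=1$ and a fixed confidence level, the iteration count is
$$O\Bigg(\frac1p\sqrt{\frac{L_0+d_0^\top\mathbf Qd_0}{\epsilon}}+\frac{q^{3/2}}{pT}\sqrt{\frac{\mathcal D(d_0)}{\epsilon}}\Bigg).$$
While the second term dominates, increasing $T$ saves partial derivatives and leaves the order of the total number $kT$ of inner steps unchanged.

**Remark 1.** If $\tau$ does not divide $s$, give each node fewer than $\tau$ dummy coordinates. Each has its own new row of $\mathbf A$ and is constrained to be zero. By (4), this at most doubles $1/p$ and $\mathcal D(d_0)$, and the upper bound on $d_0^\top\mathbf Qd_0$ from (4) remains valid.

## 4. New Stepsizes

Fix a batch $S$. In this section all sums over $i$ run over $S$.

Given functions $\ell_1,\ell_2,\dots$, we would like to take the exact proximal steps
$$o_t\in\arg\min_o\{\ell_t(o)+\tfrac12\|o-o_{t-1}\|_{\mathbf M}^2\}.$$
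They are characterized by
$$\ell_t(o_t)-\ell_t(x)+\langle o_t-o_{t-1},o_t-x\rangle_{\mathbf M}\le0\quad\text{for all }x,\tag{5}$$
but they couple all the nodes. Our routine solves only scalar problems. We show that the sum of the left sides of (5) nevertheless stays bounded, however many calls are made.

### 4.1 A separable regularizer

The routine is a dual averaging scheme [7] with one adjustable *penalty* $\mu\ge0$ per coordinate. Its regularizer is a dyadic relative of the hyperbolic entropy [8]. For $t\in\mathbb R$ let
$$\kappa(t,\mu):=1+\sum_{j=0}^{q-1}2^j\,\mathbf 1[2^j|t|\le\mu],$$
$$\chi_\mu(t):=\int_0^{|t|}(|t|-\xi)\kappa(\xi,\mu)\,d\xi,\qquad \psi_\mu(t):=q\mu|t|+\chi_\mu(t).$$

The curvature $\kappa$ equals $2^j$ when exactly the first $j$ indicators are one. It is nonincreasing in $|t|$ and nondecreasing in $\mu$. For $t>0$,
$$\psi_\mu'(t)=q\mu+t+\sum_{j=0}^{q-1}\min\{2^jt,\mu\}.\tag{6}$$
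Hence $\psi_\mu$ is strongly convex, nondecreasing in $\mu$, and satisfies
$$\psi_\mu(t)\le\tfrac12t^2+2q\mu|t|.\tag{7}$$

The *stepsize* $\eta(t,\mu)$ is $1/\kappa(t,\mu)$ if $\kappa(t,\mu)<2^q$, and $0$ otherwise. Thus a coordinate takes long steps only after it has moved far compared with its penalty.

In the next two lemmas, $\phi$ is a proper closed convex function on $\mathbb R$ and $v(\mu):=\arg\min(\phi+\psi_\mu)$.

**Lemma 1.** *For $0\le j<q$, let $c_j=\psi'_{2^j}(1)$, $\hat v_j=\arg\min_t\{\phi(t)+\frac{c_j}2t^2\}$ and $\hat\mu_j=2^j|\hat v_j|$. The function $\mu\mapsto\mu-2^j|v(\mu)|$ is strictly increasing and vanishes at $\hat\mu_j$.*

*Proof.* Let $\mu'>\mu$. By (6), the even function $e=\psi_{\mu'}-\psi_\mu$ is strictly increasing in $|t|$. Adding the inequalities that express the optimality of $v(\mu)$ and $v(\mu')$ gives $e(v(\mu'))\le e(v(\mu))$. So $|v(\mu')|\le|v(\mu)|$, which proves the first claim.

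The right side of (6) is positively homogeneous in $(t,\mu)$, so $c_j\hat v_j\in\partial\psi_{\hat\mu_j}(\hat v_j)$. Also $-c_j\hat v_j\in\partial\phi(\hat v_j)$. Thus $v(\hat\mu_j)=\hat v_j$. ∎

**Lemma 2.** *Let $v=v(\mu)$, $\mu'\ge\mu$ and $v'\in\mathbb R$, and put $\bar\kappa=\min\{\kappa(v,\mu),\kappa(v',\mu')\}$. Then*
$$\phi(v')+\psi_{\mu'}(v')\ge\phi(v)+\psi_\mu(v)+q(\mu'-\mu)|v'|+\tfrac{\bar\kappa}2(v'-v)^2.$$

*Proof.* Write $[v,v']$ for the segment between $v$ and $v'$, in either order. Since $-\chi_\mu'(v)$ is a subgradient of $\phi+q\mu|\cdot|$ at $v$, Taylor's formula gives
$$(\phi+\psi_\mu)(v')-(\phi+\psi_\mu)(v)\ge\int_{[v,v']}\kappa(\xi,\mu)\,|v'-\xi|\,d\xi.$$
Moreover,
$$\psi_{\mu'}(v')-\psi_\mu(v')=q(\mu'-\mu)|v'|+\int_{[0,v']}\big(\kappa(\xi,\mu')-\kappa(\xi,\mu)\big)|v'-\xi|\,d\xi,$$
and this integrand is nonnegative.

Add the two relations and take $\xi\in[v,v']$. If $\xi\in[0,v']$, the total coefficient of $|v'-\xi|$ is $\kappa(\xi,\mu')\ge\kappa(v',\mu')$. Otherwise $\xi\in[0,v]$, and the coefficient is $\kappa(\xi,\mu)\ge\kappa(v,\mu)$. Integrating over $[v,v']$ gives the claim. ∎

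### 4.2 Adjusting the penalties

The state consists of a separable function $\Phi=\sum_i\Phi_i$ and penalties $\mu=(\mu^i)$, all initially zero. Write $\Psi_\mu(v)=\sum_i\psi_{\mu^i}(v^i)$. The inputs are separable closed convex functions whose running sums are proper.

**Algorithm 2: $\mathrm{Step}_S(\ell)$.**

1. Set $\Phi\leftarrow\Phi+\ell/75$ and $\mu_0=\mu$. Let $\hat\mu_j^i$ be the thresholds of Lemma 1 for $\Phi_i$.
2. For $r=0,1,\dots$:
   * Let $v_r=\arg\min(\Phi+\Psi_{\mu_r})$, $\eta_r^i=\eta(v_r^i,\mu_r^i)$ and $\mathbf X_r=\sum_i\eta_r^ia_ia_i^\top$.
   * Obtain *scores* $g_r^i$ satisfying
   $$\tfrac12a_i^\top\mathbf X_r^{q-1}a_i\le g_r^i\le a_i^\top\mathbf X_r^{q-1}a_i.\tag{8}$$
   * Let $\lambda_r=(2\sum_i\eta_r^ig_r^i)^{1/q}$. If $\lambda_r\le2$, set $N=r$ and go to step 3.
   * For each $i$ with $\eta_r^ig_r^i>0$, write $\eta_r^i=2^{-j}$ and put $\gamma^i=\big((\hat\mu_j^i)^2-(\mu_r^i)^2\big)/g_r^i$. Let $\gamma_r$ be a median of these numbers under the weights $\eta_r^ig_r^i$.
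   * Set $\mu_{r+1}^i=\sqrt{(\mu_r^i)^2+\gamma_rg_r^i}$ for all $i$.
3. Set $\mu\leftarrow\mu_N$. With $\alpha_r=1/(N\lambda_r)$ for $r<N$ and $\bar\alpha=1-\sum_{r<N}\alpha_r$, return
$$o=\bar\alpha v_N+\sum_{r<N}\alpha_rv_{r+1}.$$

Here a median is one of the numbers $\gamma^i$ such that each of the sets $\{i:\gamma^i\le\gamma_r\}$ and $\{i:\gamma^i\ge\gamma_r\}$ carries at least half of the weight. Lemma 1 shows that $\gamma^i>0$. Since $\lambda_r>2$ for $r<N$, we have $\bar\alpha\ge\frac12$.

The *exact* scores are the right side of (8). We assume (8) until Section 4.3. The use of sketched scores with a trace power as a potential comes from work on semidefinite packing and robust statistics [9, 10].

**Lemma 3.** *The loop stops with $N\le6q^2$ and $\|\mathbf X_N\|\le2$. For $r<N$ we have $\|\mathbf X_{r+1}\|\le\lambda_r$ and*
$$\sum_i(\mu_{r+1}^i-\mu_0^i)|v_{r+1}^i|\ge\frac{\lambda_r\gamma_r}{16}\operatorname{tr}\mathbf X_r^{q-1}.\tag{9}$$

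*Proof.* By (8),
$$\tfrac12\lambda_r^q\le\operatorname{tr}\mathbf X_r^q\le\lambda_r^q.$$
By Lemma 1, each $\eta_r^i$ is nonincreasing in $r$, so $\mathbf X_{r+1}\preceq\mathbf X_r$. This gives both norm bounds.

Let $e$ be a unit eigenvector of $\mathbf X_{r+1}$ with eigenvalue $\xi$. By Jensen's inequality,
$$e^\top\mathbf X_r^{q-1}e\ge(e^\top\mathbf X_re)^{q-1}\ge\xi^{q-1}.$$
Multiplying by $\xi$ and summing over an orthonormal eigenbasis gives $\operatorname{tr}\mathbf X_{r+1}^q\le\operatorname{tr}(\mathbf X_{r+1}\mathbf X_r^{q-1})$.

If $\gamma^i\le\gamma_r$, then $\mu_{r+1}^i\ge\hat\mu_j^i$, so $\eta_{r+1}^i\le\eta_r^i/2$ by Lemma 1. These indices have weight at least $\lambda_r^q/4$. Therefore
$$\operatorname{tr}\mathbf X_{r+1}^q\le\sum_i\eta_{r+1}^ia_i^\top\mathbf X_r^{q-1}a_i\le\operatorname{tr}\mathbf X_r^q-\tfrac18\lambda_r^q\le\tfrac78\operatorname{tr}\mathbf X_r^q.$$
Initially $\operatorname{tr}\mathbf X_0^q\le b^q\le2^{q^2}$, and the loop continues only if $\operatorname{tr}\mathbf X_r^q>2^{q-1}$. As $(7/8)^6<1/2$, we get $N\le6q^2$.

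If $\gamma^i\ge\gamma_r$, then $\mu_{r+1}^i\le\hat\mu_j^i$, so $|v_{r+1}^i|\ge\eta_r^i\mu_{r+1}^i$ by Lemma 1. For these indices,
$$(\mu_{r+1}^i-\mu_0^i)|v_{r+1}^i|\ge\eta_r^i(\mu_{r+1}^i-\mu_r^i)\mu_{r+1}^i\ge\tfrac12\gamma_r\eta_r^ig_r^i.$$
The left side of (9) is thus at least $\gamma_r\lambda_r^q/8$. Finally, $\mathbf X_r$ has rank at most $b$, so Hölder's inequality gives $\operatorname{tr}\mathbf X_r^{q-1}\le b^{1/q}\lambda_r^{q-1}\le2\lambda_r^{q-1}$. ∎

The output mixes in the intermediate points $v_{r+1}$ so that (9) can pay for the increase of the penalties.

**Lemma 4.** *Let $v$ and $V$ be the minimizer and minimum of $\Phi+\Psi_\mu$ before a call with input $\ell$ and output $o$. Let $v^+,V^+,\mu^+$ be the corresponding objects after the call. There are $\mathcal E\ge0$ and $\mathbf Y\succeq0$ such that*
$$\frac{\ell(o)}{75}+\mathcal E+\frac{\operatorname{tr}\mathbf Y}{96q}\le V^+-V,\tag{10}$$
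$$\|o-v\|_{\mathbf M}^2\le15\mathcal E,\qquad\|v^+-v\|_{\mathbf M}^2\le20\mathcal E,\qquad(\mu^{+,i})^2-(\mu^i)^2\le a_i^\top\mathbf Ya_i.\tag{11}$$

*Proof.* The matrix $\sum_i\eta(v^i,\mu^i)a_ia_i^\top$ has norm at most 2. Indeed, it is zero before the first call, and otherwise it is the matrix $\mathbf X_N$ of the previous call.

Fix $r\le N$ and let $\bar\kappa^i=\min\{\kappa(v^i,\mu^i),\kappa(v_r^i,\mu_r^i)\}$. Then $1/\bar\kappa^i\le\eta(v^i,\mu^i)+\eta_r^i+2^{-q}$. Since $2^q\ge b$, it follows that $\|\sum_ia_ia_i^\top/\bar\kappa^i\|\le3+\|\mathbf X_r\|$. Hence
$$\|v_r-v\|_{\mathbf M}^2\le(3+\|\mathbf X_r\|)\sum_i\bar\kappa^i(v_r^i-v^i)^2.$$

As $\mu^+\ge\mu_r$, we have $V^+\ge(\Phi+\Psi_{\mu_r})(v_r)$ for the updated $\Phi$. Applying Lemma 2 to each coordinate of the old $\Phi$ now gives
$$V^+-V\ge\frac{\ell(v_r)}{75}+q\sum_i(\mu_r^i-\mu^i)|v_r^i|+\frac{\|v_r-v\|_{\mathbf M}^2}{2(3+\|\mathbf X_r\|)}.\tag{12}$$

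By Lemma 3, the last denominator is at most 10 at index $N$, and at most $5\lambda_r$ at index $r+1$ for $r<N$. Define
$$\mathcal E=\frac{\bar\alpha}{10}\|v_N-v\|_{\mathbf M}^2+\sum_{r<N}\frac{\alpha_r}{5\lambda_r}\|v_{r+1}-v\|_{\mathbf M}^2,\qquad\mathbf Y=\sum_{r<N}\gamma_r\mathbf X_r^{q-1}.$$
Average (12), with weight $\bar\alpha$ at index $N$ and weight $\alpha_r$ at index $r+1$. Convexity of $\ell$, inequality (9) and $N\le6q^2$ give (10).

By the Cauchy–Schwarz inequality,
$$\|o-v\|_{\mathbf M}^2\le\Big(10\bar\alpha+5\sum_{r<N}\alpha_r\lambda_r\Big)\mathcal E\le15\mathcal E.$$
The second bound in (11) holds because $v^+=v_N$ and $\bar\alpha\ge\frac12$. The third follows from (8). ∎

The total error is measured by
$$\nu_S(x):=\max_{\|y\|\le1}\sum_{i\in S}|x^ia_i^\top y|=\max_{\varepsilon_i=\pm1}\Big\|\sum_{i\in S}\varepsilon_ix^ia_i\Big\|.$$
Averaging over the signs shows that $\|x^S\|\le\nu_S(x)$.

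**Theorem 3.** *Let $o_1,\dots,o_m$ be the outputs of Algorithm 2 on inputs $\ell_1,\dots,\ell_m$, and let $o_0=0$. For every $x\in\mathbb R^S$ at which all the inputs are finite,*
$$\sum_{t=1}^m\Big(\ell_t(o_t)-\ell_t(x)+\langle o_t-o_{t-1},o_t-x\rangle_{\mathbf M}\Big)\le12000\,q^3\,\nu_S(x)^2.\tag{13}$$

*Proof.* For the analysis, make one more call, with $\ell_{m+1}$ equal to zero at $x$ and $+\infty$ elsewhere. Its output is $o_{m+1}=x$. We have
$$2\langle o_t-o_{t-1},o_t-x\rangle_{\mathbf M}=\|o_t-o_{t-1}\|_{\mathbf M}^2+\|o_t-x\|_{\mathbf M}^2-\|o_{t-1}-x\|_{\mathbf M}^2.$$
So the left side of (13) is at most
$$\Sigma:=\sum_{t=1}^{m+1}\Big(\ell_t(o_t)-\ell_t(x)+\tfrac12\|o_t-o_{t-1}\|_{\mathbf M}^2\Big).$$

Let $\mathcal E_t,\mathbf Y_t$ be given by Lemma 4 for call $t$, and let $\bar v_t$ be the minimizer after that call. Put $\bar v_{-1}=\bar v_0=0$ and $\mathcal E_0=0$. From
$$o_t-o_{t-1}=(o_t-\bar v_{t-1})+(\bar v_{t-1}-\bar v_{t-2})-(o_{t-1}-\bar v_{t-2})$$
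and (11) we get $\|o_t-o_{t-1}\|_{\mathbf M}^2\le3(15\mathcal E_t+35\mathcal E_{t-1})$. The quadratic terms in $\Sigma$ therefore sum to at most $75\sum_t\mathcal E_t$.

Now sum (10) over the calls. The initial minimum is zero. The final one is at most $\sum_t\ell_t(x)/75+\Psi_\mu(x)$, where $\mu$ denotes the final penalties. With $\mathbf Y=\sum_t\mathbf Y_t$ and (7), we obtain
$$\frac{\Sigma}{75}\le\frac12\|x\|^2+2q\sum_i\mu^i|x^i|-\frac{\operatorname{tr}\mathbf Y}{96q}.$$

To bound the middle term we use the Gaussian argument behind the little Grothendieck inequality. Let $y$ be a centered Gaussian vector with covariance $\mathbf Y$. By (11), $\mu^i\le(a_i^\top\mathbf Ya_i)^{1/2}=\sqrt{\pi/2}\,\mathbb E|a_i^\top y|$. Hence
$$\sum_i\mu^i|x^i|\le\sqrt{\pi/2}\;\nu_S(x)\,\mathbb E\|y\|\le\sqrt{\pi/2}\;\nu_S(x)\sqrt{\operatorname{tr}\mathbf Y}.$$
Maximizing over the value of $\operatorname{tr}\mathbf Y$ gives
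$$\Sigma\le75\big(\tfrac12+48\pi q^3\big)\nu_S(x)^2\le12000\,q^3\nu_S(x)^2.\qquad∎$$

### 4.3 Cost of a call

The matrices $\mathbf X_r$ need not be formed. Let $\Xi$ be an $n\times J$ matrix of independent random signs, and set
$$g_r^i=\frac3{4J}\big\|\Xi^\top\mathbf X_r^{(q-1)/2}a_i\big\|^2.$$
Achlioptas [11] proved that, for fixed $y$ and $0<\varepsilon<1$, the number $\|\Xi^\top y\|^2/J$ lies outside $(1\pm\varepsilon)\|y\|^2$ with probability at most $2\exp(-J(\varepsilon^2/4-\varepsilon^3/6))$. Taking $\varepsilon=1/3$, we see that (8) fails for some $i$ with probability at most $2be^{-J/47}$.

For the $j$-th sketch of the whole run, use a fresh $\Xi$ with $J=\lceil47\ln(4bj^2/\rho')\rceil$. All sketches then satisfy (8) with probability at least $1-\rho'$. To bound the cost after a failure as well, we stop the loop at $r=6q^2$ in any case.

One pass of the loop has three parts.

* **Scores.** These take $O(qJ)$ matrix-vector products with the columns in $S$, in $O(q)$ communication rounds.
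* **Median.** Standard distributed selection takes $O(q)$ rounds. The median of the local medians, weighted by the numbers of remaining candidates, is a pivot that eliminates a quarter of the candidates.
* **Minimization.** In Algorithm 1, each $\Phi_i$ is a linear function plus a multiple of $R_i$, so two numbers describe it. The function $\psi_\mu$ has at most $2q+2$ quadratic pieces. The minimum over each piece is found by one proximal step followed by clipping.

There are $O(q^2)$ passes per call and $T$ calls per iteration. This gives the costs stated in Theorem 2.

## 5. Proof of the New Bound

We first pass from the inner loop to the outer iterates. Put
$$P_k:=\ell_k^{S_k}(z_{k+1})-\ell_k^{S_k}(z_k)+\tfrac12\|z_{k+1}-z_k\|_{\mathbf M}^2.$$

**Lemma 5.** *If all scores satisfy (8), then for every batch $S$ and every $K$,*
$$\sum_{k<K:\,S_k=S}\Big((1+\delta)P_k+\ell_k^S(z_k)-\ell_k^S(x_*)\Big)\le\frac12\|x_*^S\|_{\mathbf M}^2+\frac{12000\,q^3}B\,\nu_S(x_*)^2.$$

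*Proof.* Fix $k$ with $S_k=S$, and write $\ell=\ell_k^S$ and $x=x_*^S$. Define the convex functions
$$\begin{aligned}
F(\zeta)&=\ell(\zeta)-\ell(\zeta_0)+\tfrac12\|\zeta-\zeta_0\|_{\mathbf M}^2,\\
G(\zeta)&=\ell(\zeta)-\ell(x)+\langle\zeta-\zeta_0,\zeta-x\rangle_{\mathbf M}.
\end{aligned}$$

Since $o_t-o_{t-1}=\beta_t(\zeta_t-\tilde\zeta_t)$, inner step $t$ contributes to the left side of (13) the amount
$$e_t=\beta_t\big(\ell(o_t)-\ell(x)+\langle\zeta_t-\zeta_0,o_t-x\rangle_{\mathbf M}\big).$$
We have $o_t-\zeta_t=(\beta_t-1)(\zeta_t-\zeta_{t-1})$. Convexity therefore gives
$$\begin{aligned}
\ell(o_t)-\ell(\zeta_t)&\ge(\beta_t-1)\big(\ell(\zeta_t)-\ell(\zeta_{t-1})\big),\\
\langle\zeta_t-\zeta_0,o_t-\zeta_t\rangle_{\mathbf M}&\ge\tfrac{\beta_t-1}2\big(\|\zeta_t-\zeta_0\|_{\mathbf M}^2-\|\zeta_{t-1}-\zeta_0\|_{\mathbf M}^2\big).
\end{aligned}$$
Thus $e_t\ge\beta_tG(\zeta_t)+\beta_t(\beta_t-1)\big(F(\zeta_t)-F(\zeta_{t-1})\big)$.

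Sum by parts, using (3), $\beta_{T+1}=1$ and $F(\zeta_0)=0$. Jensen's inequality then gives
$$\frac1B\sum_{t=1}^Te_t\ge\frac1B\sum_{t=1}^T\beta_t\,(G+\delta F)(\zeta_t)\ge(G+\delta F)(z_{k+1}^S).$$
The last expression equals
$$(1+\delta)P_k+\ell(z_k)-\ell(x)+\tfrac12\|z_{k+1}^S-x\|_{\mathbf M}^2-\tfrac12\|z_k^S-x\|_{\mathbf M}^2.$$
The vector $z_k^S$ does not change between visits to $S$, so the squared norms telescope over the visits. Theorem 3 bounds the sum of all the $e_t$. ∎

The next lemma relates $\nu_S$ to the ESO. It adapts to $\hat S$ a known type of estimate for random column submatrices; see Rudelson and Vershynin [12] and Tropp [13].

**Lemma 6.** *For all $x\in\mathbb R^d$, we have $\mathbb E\,\nu_{\hat S}(x)^2\le25\,p\,\mathcal D(x)$.*

*Proof.* Let each node draw $\tau$ of its indices independently with replacement, giving $I_1,\dots,I_b$ in total. Each node then completes its set of drawn indices, uniformly at random, to a set of size $\tau$. The union of these sets has the law of $\hat S$. By symmetry, given this union, each of its elements has expected multiplicity one among the draws.

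Put $\xi_t=x^{I_t}a_{I_t}$ and $Z=\max_{\|y\|\le1}\sum_t|\xi_t^\top y|$. Since $Z^2$ is convex in the multiplicities, Jensen's inequality gives $\mathbb E\nu_{\hat S}(x)^2\le\mathbb EZ^2$.

Let $\varepsilon_t$ be independent signs, and let all maxima be over $\|y\|\le1$. The symmetrization and contraction inequalities [14, Lemma 6.3 and Theorem 4.12] state, for independent $\xi_t$, that
$$\begin{aligned}
\Big\|\max_y\Big|\sum_t\big(|\xi_t^\top y|-\mathbb E|\xi_t^\top y|\big)\Big|\,\Big\|_{L^2}
&\le2\,\Big\|\max_y\Big|\sum_t\varepsilon_t|\xi_t^\top y|\Big|\,\Big\|_{L^2}\\
&\le4\,\Big\|\max_y\Big|\sum_t\varepsilon_t\xi_t^\top y\Big|\,\Big\|_{L^2}.
\end{aligned}$$
The last quantity equals $4(\sum_t\mathbb E\|\xi_t\|^2)^{1/2}=4\sqrt p\,\|x\|$. Also $\sum_t\mathbb E|\xi_t^\top y|\le p\nu$, where $\nu:=\nu_{\{1,\dots,d\}}(x)$. Hence
$$\|Z\|_{L^2}\le p\nu+4\sqrt p\,\|x\|.$$

Let $\mathbf D$ be admissible. By (4), $\mathbf D_{ii}\ge1$ and $\mathbf D\succeq p\mathbf M$. Changing signs of entries of $x$ does not affect $x^\top\mathbf Dx$, so both $\|x\|^2$ and $p\nu^2$ are at most $x^\top\mathbf Dx$. Thus $\mathbb EZ^2\le25p\,x^\top\mathbf Dx$. Take the infimum over $\mathbf D$. ∎

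*Proof of Theorem 2.* Consider a run with exact scores, or an idealized run in which any sketch violating (8) is replaced by exact scores. In both cases $K$ iterations have finitely many outcomes, so all expectations below are finite.

The first part of the argument follows [3]. Step 5 gives
$$\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2},\qquad\frac12\le\frac1{\theta_{k+1}}-\frac1{\theta_k}\le1.\tag{14}$$
Let $W_0=1-\bar p$, $W_{k+1}=\bar p^2/\theta_k^2$ and $w_k=\bar p^2/\theta_k$, so that $W_{k+1}=W_k+w_k$. By steps 1 and 4,
$$W_Kx_K=W_0z_0+\sum_{k<K}\Big(w_kz_k+\frac{w_k}{\bar p}(z_{k+1}-z_k)\Big).$$

The coefficient of $z_0$ is zero and that of $z_K$ is positive. For $0<k<K$, the coefficient of $z_k$ is $(w_{k-1}-(1-\bar p)w_k)/\bar p$. It is nonnegative because $w_{k-1}/w_k=\sqrt{1-\theta_k}\ge1-\bar p$. So $x_K$ is a convex combination of the $z_k$, and
$$W_KR(x_K)\le W_0R(x_0)+\sum_{k<K}\Big(w_kR(z_k)+\frac{w_k}{\bar p}\big(R(z_{k+1})-R(z_k)\big)\Big).\tag{15}$$

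By (2) and the convexity of $f$,
$$\begin{aligned}
W_{k+1}f(x_{k+1})&\le W_{k+1}f(y_k)+\frac{w_k}{\bar p}f'(y_k)^\top(z_{k+1}-z_k)+\tfrac12\|z_{k+1}-z_k\|_{\mathbf M}^2,\\
W_{k+1}f(y_k)&\le W_kf(x_k)+w_kf(x_*)+w_kf'(y_k)^\top(z_k-x_*).
\end{aligned}$$
Define $\ell_k^S$ for every batch by the formula in step 2, and let $\ell_k=\sum_S\ell_k^S$. Summing the last two inequalities over $k$ and adding (15) gives
$$W_K\big(L(x_K)-L(x_*)\big)\le W_0L_0+\sum_{k<K}\Big(P_k+\bar p\,\big(\ell_k(z_k)-\ell_k(x_*)\big)\Big).$$

Given the batches and the past, each batch is chosen with probability $p$. Hence $\bar p(\ell_k(z_k)-\ell_k(x_*))$ is the conditional expectation of $(\ell_k^{S_k}(z_k)-\ell_k^{S_k}(x_*))/(1+\delta)$. Lemma 5 now yields
$$W_K\,\mathbb E[L(x_K)-L(x_*)]\le\bar C_1+\frac1{1+\delta}\,\mathbb E\sum_S\Big(\frac12\|x_*^S\|_{\mathbf M}^2+\frac{12000\,q^3}B\nu_S(x_*)^2\Big).$$

There are $1/p$ batches, each with the law of $\hat S$, and $x_*=-d_0$. By the definition of $\mathbf Q$, Lemma 6 and $B\ge\delta T^2/4$, the right side is at most $\bar C_1+\bar C_2$. By (14), $W_K\ge(1+\bar p(K-1)/2)^2$. This proves (i), also for the idealized run.

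For (ii), apply Markov's inequality to the idealized run. By Section 4.3, that run coincides with the actual one with probability at least $1-\rho'$. ∎

## 6. Comparison with Existing Stepsizes

We return to the original variables. The four matrices $\mathbf D^1,\dots,\mathbf D^4$ compared in [1] are admissible. So is any matrix derived from (2) for this sampling, for instance by the techniques of [4]. Theorem 2 competes with all of them. In particular, no choice has to be made between $\mathbf D^1$ and $\mathbf D^2$, which are not ordered in general.

The next lemma makes the gain explicit. Let $\omega_j$ be the number of nonzeros in row $j$ of $\mathbf A$. Let $\sigma$ be the maximum of $x^\top\mathbf Mx/x^\top D^{\mathbf M}x$ over $x\ne0$. For $h\neq0$, let $\sigma(h)$ be the same maximum over vectors supported within the support of $h$.

**Lemma 7.** *For all $h\ne0$,*
$$\begin{aligned}
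h^\top\mathbf Qh&\le h^\top D^{\mathbf M}h+p\sum_j\Big(\sum_i\mathbf A_{ji}h^i\Big)^2,\\
\mathcal D(h)&\le h^\top D^{\mathbf M}h+p\sum_j\Big(\sum_i|\mathbf A_{ji}h^i|\Big)^2,\\
\mathcal D(h)&\le\big(1+p\,\sigma(h)\big)\,h^\top D^{\mathbf M}h.
\end{aligned}$$

*Proof.* The first bound is (4). Also by (4), $D^{\mathbf M}+p\mathbf E$ is admissible for every diagonal $\mathbf E\succeq\mathbf M$.

For the second bound, let $w^i=|h^i|+\varepsilon$ and
$$\mathbf E_{ii}=\frac1{w^i}\sum_j|\mathbf A_{ji}|\sum_{i'}|\mathbf A_{ji'}|w^{i'}.$$
The Cauchy–Schwarz inequality in each row shows that $\mathbf E\succeq\mathbf M$. Moreover, $h^\top\mathbf Eh\le\sum_j(\sum_i|\mathbf A_{ji}|w^i)^2$.

For the third bound, take $\mathbf E_{ii}=(1+\varepsilon)\sigma(h)\mathbf M_{ii}$ on the support of $h$ and $\mathbf E_{ii}=(1+1/\varepsilon)\sigma\mathbf M_{ii}$ elsewhere. Young's inequality gives $\mathbf E\succeq\mathbf M$.

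In both cases let $\varepsilon\downarrow0$. ∎

The stepsize theorem of [1] gives $\mathbf D^1_{ii}=\sum_j\alpha_j^*\mathbf A_{ji}^2$, with coefficients $\alpha_j^*\ge\max\{1,p\omega_j\}$. It therefore pays $\omega_j\sum_i(\mathbf A_{ji}d_0^i)^2$ where we pay $(\sum_i|\mathbf A_{ji}d_0^i|)^2$. The latter is never larger and can be $\omega_j$ times smaller. Likewise, the constant $\sigma$ in $\mathbf D^2$ is replaced by that of the columns whose coordinates have to move.

The closest work outside the ESO literature is of three kinds.

* **Exact block steps.** The block version of APPROX [3] and the method SDNA [15] use principal submatrices of $\mathbf M$. Applying [3] to our random batches would already give the term $d_0^\top\mathbf Qd_0$, but each iteration would have to solve a composite problem coupling all nodes. Theorem 3 replaces these solves, with an error governed by the best admissible matrix.
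* **Adaptive diagonal methods.** Ene, Nguyen and Vladu [16] obtain accelerated rates with per-coordinate stepsizes and full gradients. Up to a logarithm, their constant is the squared $\ell_\infty$ diameter of the domain times the trace of a diagonal smoothness matrix. It does not adapt to the individual entries of $d_0$. Per-coordinate adaptation to the comparator is known in online learning with bounded gradients [17].
* **Optimal diagonal preconditioning.** The methods of [18, 19, 20] compete with the best diagonal condition number. They concern linear systems or strongly convex losses, and they do not sample coordinates.

## 7. A Synthetic Example

The comparison above is between upper bounds. We now show that Hydra² itself can be slower by a factor of order $\sqrt b$.

Let $\mathbf A$ consist of a row of ones followed by the $d\times d$ identity matrix. Let $\varphi(t)=t^2/2$ for $|t|\le1$ and $\varphi(t)=|t|-\frac12$ otherwise. Take $R=0$, $x_0=0$ and
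$$f(x)=\sum_j\varphi\big(\mathbf A_{j:}(x-x_*)\big),$$
which satisfies (2).

**Proposition 1.** *Let $\mathbf D$ be admissible, let $2\le m\le d$ be even, and let $I$ index $m$ largest diagonal entries of $\mathbf D$. Let $x_*$ vanish outside $I$ and have entries $\pm1$ on $I$ that sum to zero.*

*(i) If $1+pk\le\sqrt{b/8}$, then Hydra² with $\mathbf D$ has $L(x_k)-L(x_*)\ge L_0/4$ with probability at least $3/4$.*

*(ii) Algorithm 1 with $\delta=1$ and $T=\lceil q^{3/2}\sqrt{1+pm}\,\rceil$ has $L(x_k)-L(x_*)\le L_0/5$ with probability at least $3/4$ after $O(1/p)$ iterations.*

*Proof.* Here $L(x_*)=0$ and $L_0=m/2$.

(i) By (4), $\mathbf D\succeq p\mathbf 1\mathbf 1^\top$. Hence $\sum_i1/\mathbf D_{ii}\le1/p=d/b$, and so $\sum_{i\in I}1/\mathbf D_{ii}\le m/b$.

When Hydra² samples $i$ in iteration $l$, it changes $z^i$ by $-pf_i'(y_l)/(\theta_l\mathbf D_{ii})$. We have $|f_i'|\le2$, and $1/\theta_l\le1/p+l$ by (14) with $\theta_0=p$. As in Section 5, $x_k$ is a convex combination of $z_0,\dots,z_k$. Therefore
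$$\mathbb E\sum_{i\in I}|x_k^i|\le\frac mb\sum_{l<k}2p^2\Big(\frac1p+l\Big)\le\frac mb(1+pk)^2\le\frac m8.$$
With probability at least $3/4$, the sum is at most $m/2$. The mean of $|x_k^i-x_*^i|$ over $I$ is then at least $1/2$, and convexity gives $L(x_k)\ge m\varphi(1/2)=L_0/4$.

(ii) Lemma 7 gives $d_0^\top\mathbf Qd_0\le3m$ and $\mathcal D(d_0)\le(3+pm)m$. So $\bar C_1+\bar C_2=O(L_0)$. Apply Theorem 2 with $\rho=\rho'=1/8$. ∎

For $m\le2/p$, the value of $T$ is polylogarithmic. Thus, for every rule that chooses an admissible $\mathbf D$ from $\mathbf A$ and the sampling, there is an instance on which Algorithm 1 saves a factor $\sqrt b$, up to logarithms, in both total work and communication rounds.

For $m=d$, the instance does not depend on $\mathbf D$. The saving of order $\sqrt b$ in iterations and partial derivatives then holds against every admissible matrix, even one chosen with knowledge of $x_*$. We claim no saving in matrix-vector products in that case.

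These gains are asymptotic. We have not optimized the constants or the powers of $q$, and we report no experiments. When a known $\mathbf D$ is nearly optimal for $d_0$ and partial derivatives are cheap, Hydra² has the smaller bound on total cost, by a polylogarithmic factor.

## References

[1] O. Fercoq, Z. Qu, P. Richtárik, M. Takáč. Fast distributed coordinate descent for non-strongly convex losses. arXiv:1405.5300, 2014.

[2] P. Richtárik, M. Takáč. Distributed coordinate descent method for learning with big data. arXiv:1310.2059, 2013.

[3] O. Fercoq, P. Richtárik. Accelerated, parallel and proximal coordinate descent. arXiv:1312.5799, 2013.

[4] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. arXiv:1412.8063, 2014.

[5] M. Takáč, P. Richtárik, N. Srebro. Distributed mini-batch SDCA. arXiv:1507.08322, 2015.

[6] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

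[7] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

[8] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.

[9] A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. arXiv:2006.06980, 2020.

[10] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399, 2022.

[11] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 2003.

[12] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.

[13] J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. arXiv:0806.4404, 2008.

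[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] Z. Qu, P. Richtárik, M. Takáč, O. Fercoq. SDNA: stochastic dual Newton ascent for empirical risk minimization. ICML, 2016.

[16] A. Ene, H. L. Nguyen, A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. arXiv:2007.08840, 2020.

[17] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[18] A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

[19] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.

[20] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
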